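# Numerical error in football analytics: How slowly can a fitted Expected Threat model converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Expected Threat (xT) model is a Markov chain that is fitted to possession data and then solved by Value Iteration. The available bound on the numerical error requires an observed end of possession in every game state, which may fail on fine grids. This study removes that condition and quantifies the cost. We assume that the data are $n$ independent, complete possessions of a Markov chain with $M$ states, in which each action ends the possession with probability at least $1/H$, where $H\ge2$. The true model needs $O(H)$ iterations per digit of accuracy. We prove that, at any fixed confidence level, the fitted model needs $O(H^{3/2}\log^2(nH))$ on every grid, and $O(H\log H\log^2(MH))$ for every sample size. A construction shows that the first order is attained for large $n\ge H^3$. The second is attained up to the factor $\log H$ for large $M$ with $H^4\le M\le nH$. The upper bounds hold for all states at once, however rarely they are visited. They rest on exponential tail bounds for the nesting depth of loops in a Markov trajectory.

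**Keywords:** Sports analytics, Expected Threat, Markov chains, Value Iteration, Absorption times, Lower bounds

## 1 Introduction

The Expected Threat model (Rudd, 2011; Singh, 2018) assigns to each game state the probability that the current possession ends in a goal. It is built in two steps: transition probabilities are estimated by counting, and the resulting linear system is solved by Value Iteration. Van Arem et al. (2026) bounded the errors of both steps. Their Proposition 1, which supplies the last term of their main theorem, bounds the numerical error after $k$ iterations by
$$\frac{\|\hat g\|_\infty\|\hat T\|_\infty^k}{1-\|\hat T\|_\infty},\tag{1}$$
where $\hat g$ and $\hat T$ contain the estimated scoring and transition probabilities.

This bound depends on the fitted matrix, and it is void as soon as there is one visited state in which no observed possession ends. Such states are to be expected on a fine grid. Van Arem et al. suggest eliminating them, which amounts to solving part of the system by another method. This leaves open how the algorithm behaves on the model as fitted. One might hope that $\hat T$ can simply be replaced by the true matrix $T$ in (1). We show that it cannot.

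This paper has two aims: (1) to bound the numerical error in terms of the true model, with no condition on how often states are visited, and (2) to construct examples that show how far such a bound can be improved.

We first reduce the question to the largest expected possession length in the fitted model. We bound that length by means of the loops in the observed possessions, and we prove two concentration inequalities for the depth to which these loops are nested. For complete Markov possessions, this gives the upper bound of Theorem 5. Theorem 6 gives a lower bound when the numbers of states and possessions are large enough. The two agree up to a constant when the grid is unrestricted, and up to a factor $\log H$ throughout the range of Theorem 6. All proofs are in the appendix.

## 2 Expected Threat model

### 2.1 Theoretical framework

Let $S$ be a set of $M$ game states. An action in state $x$ moves the ball to $y$ with probability $T(x,y)$, scores with probability $g(x)$, and loses the ball otherwise. The Expected Threat solves $xT=g+T\cdot xT$. Throughout, we assume that
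$$\|T\|_\infty\le\gamma=1-1/H\qquad\text{for some }H\ge2.\tag{2}$$
This is the assumption that van Arem et al. (2026) place on the true model.

A possession is a path $\omega=(X_1,\dots,X_L)$ followed by a goal or a loss. It contains $L$ actions, and (2) gives $P(L>k)\le\gamma^k$. The initial distribution is arbitrary.

### 2.2 Estimation

The data are $n$ independent possessions, each observed to its end. Let $N(x)$ be the number of actions from $x$. Let $N(x,y)$ be the number of those with result $y$, which may be a state, a goal or a loss. On the set $V$ of visited states, put
$$\hat T(x,y)=\frac{N(x,y)}{N(x)},\qquad \hat g(x)=\frac{N(x,\text{goal})}{N(x)}.$$
All fitted vectors and matrices are indexed by $V$. The expected number of actions is at most $nH$, so
$$E|V|\le m:=\min\{M,\,nH\}.$$

Every visited state has an observed route to the end of a possession. Hence $I-\hat T$ is invertible, and $\widehat{xT}=(I-\hat T)^{-1}\hat g$ has entries in $[0,1]$. Value Iteration approximates this vector by
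$$\widehat{xT}^{(1)}=\hat g,\qquad \widehat{xT}^{(k+1)}=\hat g+\hat T\cdot\widehat{xT}^{(k)}.$$

### 2.3 Quantifying the speed of convergence

The vector $\hat t=(I-\hat T)^{-1}\mathbf 1$ gives the expected number of remaining actions in the fitted model. We call
$$\hat H=\max_{s\in V}\hat t(s)$$
the *fitted horizon*. Its counterpart in the true model is at most $H$.

Such fitted quantities can be studied by conditioning on the transition counts (Whittle, 1955; Grünewälder and Obermayer, 2011). Mou and Qian (2026) write a fitted value as a conditional mean of observed returns plus a correction term. Their mean squared error bounds apply to a target state whose expected number of visits is at least of order $H^3$, up to logarithms. The maximum in $\hat H$ also ranges over states that occur in only one possession, where the correction can dominate.

The closest work is that of Bouzebda and Trevezas (2026). For a fixed countable chain, they show that a return-time moment of order $5/2$ suffices for asymptotic validity of the Markov bootstrap, and that this exponent is sharp. A walk on a binary tree is their central example. Their criterion concerns the fitted second moment of the return time, which in our notation is $n^{-1}\sum_sN(s)(2\hat t(s)-1)$. An extra half power for an *average* of $\hat t$ is therefore already present in their work.

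Value Iteration in the $\ell_\infty$-norm depends on the *maximum* of $\hat t$, and bounding the maximum through this average loses a factor $n$. To our knowledge, the finite-sample bounds on the maximum given below, their logarithmic factors and their dependence on $M$ are new.

## 3 Theoretical results

All results assume the setting of Section 2. The letters $c$ and $C$ denote positive universal constants.

### 3.1 Numerical error

The following standard estimate reduces the problem to the fitted horizon.

**Proposition 1.** *For all $k\ge1$,*
$$\|\widehat{xT}-\widehat{xT}^{(k)}\|_\infty\le\|\hat T^k\mathbf 1\|_\infty\le \exp\Big(1-\frac{k}{e\hat H}\Big).$$

Thus $e\hat H\log(e/\varepsilon)$ iterations give accuracy $\varepsilon$.

### 3.2 Upper bound

#### 3.2.1 Split of the fitted horizon

Consider a path $(X_1,\dots,X_L)$, and call $\{X_1,\dots,X_{a-1}\}$ the *past* of time $a$.

- Time $a$ is *new* if $X_a$ is not in its past.
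- A *fresh loop* at a new time $a$ is an interval $[a,b]$, with $b\ge a$, such that $X_b=X_a$ and $X_a,\dots,X_b$ avoid the past of $a$.
- The *block* $I_a$ is the longest fresh loop at $a$.

Any two blocks are nested or disjoint. Indeed, if $a'>a$ is a new time in $I_a=[a,b]$, then $X_b$ is in the past of $a'$, so $I_{a'}$ ends before $b$. Let $d(a)$ be the number of blocks containing the new time $a$, including $I_a$. The *depth* of the path is $D=\max_a d(a)$. Equivalently, it is the largest number of blocks with a time in common.

For $x\in V$, take the first possession that visits $x$, and let $\omega^x$ be its part from the first visit to $x$ onwards. Let $\bar L(x)$ be the number of actions from the first visit to $x$ onwards, averaged over all possessions that visit $x$. Put
$$\bar L^*=\max_{x\in V}\bar L(x),\qquad L^*=\max_{x\in V}L(\omega^x),\qquad D^*=\max_{x\in V}D(\omega^x).$$

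**Proposition 2.** *Let $\mathcal C$ consist of the initial states of the possessions and all counts $N(x,y)$. Then*
$$\hat H\le E\big[\,\bar L^*+L^*D^*\ \big|\ \mathcal C\,\big].$$

The first term reflects the observed possession lengths. The second arises because the fitted model forgets whether the ball was entering or leaving a nest of loops. Since the bound is a single conditional expectation, Jensen's inequality transfers all moment bounds from the observed paths to $\hat H$.

#### 3.2.2 Concentration inequalities

A path of length $L$ can have depth about $L/2$. The depth of a Markov path is much smaller, whatever the number of states.

**Proposition 3.** *For one possession and every integer $r\ge0$,*
$$P(D>r)\le 2H\,e^{-r/\sqrt H}.$$

Deep nesting also requires many states.

**Proposition 4.** *Let $\theta=1/(3+\log H)$. For one possession and every integer $r\ge0$,*
$$P(D>r)\le 2H\,M^{2\theta}e^{-\theta r/440}.$$

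#### 3.2.3 Fitted horizon

Together, these propositions give the upper bound.

**Theorem 5.** *Assume (2) and let $\alpha\in(0,1/2]$. With probability at least $1-\alpha$,*
$$\hat H\le\Phi:=C\,H\log\frac m\alpha\cdot\min\Big\{\sqrt H\,\log\frac{mH}\alpha,\ \ \log M+\log H\,\log\frac{mH}\alpha\Big\}.$$
*On this event, $\|\widehat{xT}-\widehat{xT}^{(k)}\|_\infty\le\exp(1-k/(e\Phi))$ for all $k\ge1$.*

The theorem needs no assumption on $\|\hat T\|_\infty$, on the visiting probabilities or on the sample size.

It does need the Markov property. Suppose that with probability $\gamma^{2r}$ a possession follows $1,2,\dots,r,r-1,\dots,1$, and that otherwise it consists of one action in a separate state. Then $P(L>k)\le\gamma^k$ still holds. For $r=\lfloor (H\log n)/8\rfloor$, the long possession is observed with probability at least $1-e^{-\sqrt n}$. The fitted chain on $\{1,\dots,r\}$ is then a simple random walk reflected at $r$. Hence $\hat H=r^2$, which is of order $H^2\log^2n$.

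### 3.3 Lower bound

Define
$$\Psi=H\log m\cdot\min\{\sqrt H\log m,\ \log M\},\qquad r=\Big\lfloor\tfrac1{40}\min\{\sqrt H\log m,\log M\}\Big\rfloor .$$
The example consists of $B=\lfloor\sqrt m\rfloor$ disjoint binary trees, with roots at level $1$ and leaves at level $r$. Its dynamics are as follows.

- In each tree state, a goal is scored with probability $1/H$.
- From a non-leaf, the ball moves to each child with probability $\gamma/4$ and to the parent with probability $\gamma/2$. At a root, the move to the parent is also a goal.
- At a leaf, the ball stays with probability $\gamma^2$ and moves to the parent with probability $\gamma/H$.
- A possession starts at each root with probability $1/n$. Otherwise it starts in one of the remaining states, all of which score immediately.

Apart from the goals and the holding at the leaves, this is the critically biased walk on a tree. Its trace was studied by Aïdékon and de Raphélis (2017); see also the example of Bouzebda and Trevezas (2026).

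**Theorem 6.** *For each $\alpha\in(0,1)$ there is an $m_0$ with the following property. If $H\ge2$ and $m\ge\max\{m_0,H^4\}$, the model above is well defined on $M$ states and satisfies (2). With probability at least $1-\alpha$,*
$$\hat H\ge c\Psi\qquad\text{and}\qquad\|\widehat{xT}-\widehat{xT}^{(k)}\|_\infty\ge\exp\Big(-\frac{k}{c\Psi}\Big)\quad\text{for all }k\ge1.$$

Table 1 compares the two theorems.

**Table 1.** Order of the worst-case number of iterations per digit of accuracy, for fixed $\alpha$ and $m\ge\max\{m_0,H^4\}$. On the true model the order is $H$.

| Number of states | Lower bound | Upper bound |
|---|---|---|
| $\log M\ge\sqrt H\log m$ | $H^{3/2}\log^2m$ | $H^{3/2}\log^2m$ |
| $\log H\log m\le\log M\le\sqrt H\log m$ | $H\log m\log M$ | $H\log m\log M$ |
| $\log M\le\log H\log m$ | $H\log m\log M$ | $H\log H\log^2m$ |

In particular, for large $n\ge H^3$ the worst case over all grids is of exact order $H^{3/2}\log^2n$. For fixed $H$ and large $M\le nH$, it is of exact order $\log^2M$.

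## 4 Application

The results lead to the following guideline. *Do not choose the number of iterations from the typical possession length alone.* By Theorem 6, no budget that depends only on $H$ and $\varepsilon$ works for all models. By Theorem 5, a budget of order $H\log H\log^2(MH/\alpha)\log(e/\varepsilon)$ works with probability $1-\alpha$ for every sample size.

The constants have not been optimised. For a given fitted model, it is better to compute $\hat T^k\mathbf 1$ alongside the iterates and to stop when its largest entry is below $\varepsilon$. Proposition 1 certifies the result, and Theorem 5 bounds the time until this happens.

The fitted horizon also matters in the simulation scheme of van Arem et al. (2026), where a fitted model serves as the ground truth. Such a model need not satisfy (2) for any $H$. If its training data follow Section 2, then with probability at least $1-\alpha$ its simulated possessions still have mean length at most $\Phi$ from every starting state, with an exponential tail on that scale.

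## 5 Discussion

We asked how far the bound (1) can be improved. The condition $\|\hat T\|_\infty<1$ can be dropped for complete Markov possessions, but the convergence rate of the true model cannot be recovered. Over all grids, and for large $n\ge H^3$, fitting multiplies the worst-case number of iterations by a factor of exact order $\sqrt H\log^2n$. The factor $\sqrt H$ requires very many states. When $M$ is polynomial in $nH$, the loss is only polylogarithmic.

There are several limitations. On such polynomial grids, a gap of a factor $\log H$ remains between the bounds. The lower bound concerns Value Iteration and says nothing about direct solvers. Its example is artificial, and its slow state is seen in a single possession, so in practice the statistical error at such a state would also be a concern. Finally, the proof of Proposition 2 needs complete possessions, so it does not cover data in which filtering has broken the chains of actions.

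None of the arguments is specific to football. Theorem 5 bounds the largest fitted mean absorption time of any finite chain that satisfies (2) and is estimated from independent complete trajectories.

## Appendix: Proofs of propositions and theorems

The *weight* $w$ of a walk is the product of the entries of $T$ along it. An *excursion* from $x$ is a closed walk at $x$, with at least one step, that does not visit $x$ in between. For $U\subseteq S$, let $T_U$ be the restriction of $T$ to $U$, and let $G_U=(I-T_U)^{-1}$. By (2), $1\le G_U(x,x)\le H$.

We fix $z=1+1/(2H)$. Then $z\gamma<1$, and comparison with a geometric variable gives
$$Ez^L\le\frac{z/H}{1-z\gamma}=\frac{2H+1}{H+1}\le2.\tag{3}$$

### Proof of Proposition 1

We have $\widehat{xT}-\widehat{xT}^{(k)}=\hat T^k\widehat{xT}$ and $0\le\widehat{xT}\le\mathbf 1$, which gives the first inequality.

The entry $(\hat T^j\mathbf 1)(s)$ is the probability that a fitted possession from $s$ has more than $j$ actions. By Markov's inequality it is at most $\hat H/(j+1)$. For $j=\lfloor e\hat H\rfloor$, this gives $\|\hat T^j\|_\infty\le1/e$. Hence $\|\hat T^k\|_\infty\le e^{-\lfloor k/j\rfloor}\le e^{1-k/(e\hat H)}$. ∎

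### Proof of Proposition 2

Steps 1–3 derive identity (5), which is a version of the identities of Mou and Qian (2026) and Bouzebda and Trevezas (2026). We include the derivation for completeness. Step 4 bounds the correction term by the depth.

*Step 1: the conditional law.* Fix $\mathcal C$. Form a directed multigraph with one labelled edge for each action, and with $n$ numbered start edges pointing to the initial states. Each $x\in V$ has $N(x)$ incoming and $N(x)$ outgoing edges. A *pairing* at $x$ is a bijection between these two sets.

A choice of pairings at all states splits the edges into $n$ paths and some cycles. Let $\mathcal A$ be the set of choices without cycles. All data sets compatible with $\mathcal C$ have the same probability, and each arises from $\prod_{x,y}N(x,y)!$ elements of $\mathcal A$. Given $\mathcal C$, the data are therefore distributed as the data set of a uniform element of $\mathcal A$.

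*Step 2: a formula for $\hat t(s)$.* Fix $s\in V$. Let $\mathcal B$ be the set of choices of pairings at all states other than $s$ that create no cycle. Each $\beta\in\mathcal B$ splits the edges into segments. A segment begins with a start edge or at $s$, and it ends at $s$, in a goal or in a loss.

Colour the segments that begin at $s$ red. Let $\Lambda(\beta)$ be the number of red edges, and let $K(\beta)$ be the number of red segments that do not end at $s$. Exactly $K(\beta)$ uncoloured segments end at $s$.

Take two edges leaving a state $x\ne s$. If they lie in the same segment, they have the same colour. If not, exchange their predecessors. This creates no cycle, exchanges the colours of the two edges, and is an involution. So the number of $\beta$ in which a given edge is red depends only on the state $x$ that it leaves. Call this number $f(x)$. The same holds at $s$, with $f(s)=|\mathcal B|$.

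At $x\ne s$, as many red edges enter as leave. At $s$, the number leaving exceeds the number entering by $K(\beta)$. Summing over $\beta$ gives
$$N(x)f(x)-\sum_{y\in V}N(y)f(y)\hat T(y,x)=\mathbf 1\{x=s\}\sum_\beta K(\beta).$$
Multiply this row-vector identity on the right by $(I-\hat T)^{-1}\mathbf 1$. The result is
$$\sum_\beta\Lambda(\beta)=\hat t(s)\sum_\beta K(\beta).\tag{4}$$

*Step 3: the pairing at $s$.* Suppose that $K=K(\beta)\ge1$. To complete $\beta$ without cycles, arrange the $N(s)-K$ closed red segments into $K$ ordered, possibly empty lists, one for each arriving uncoloured segment. This can be done in $(N(s)-1)!/(K-1)!$ ways. Then attach the $K$ final red segments, in $K!$ ways. In total there are $K(N(s)-1)!$ completions.

If $K(\beta)=0$, no completion is free of cycles, and $(N(s)-1)!$ completions join all red segments into one cycle. Let $\mathcal A'$ be the set of these latter completions. Each $\pi'\in\mathcal A'$ has exactly one cycle $\Gamma(\pi')$, and this cycle contains all visits to $s$.

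Multiplying (4) by $(N(s)-1)!$ now gives
$$|\mathcal A|\,\hat t(s)=\sum_{\pi\in\mathcal A}\frac{\Lambda(\pi)}{K(\pi)}+\sum_{\pi'\in\mathcal A'}|\Gamma(\pi')|,\tag{5}$$
where $|\Gamma|$ is the number of edges of $\Gamma$. In the data set $\pi$, the number of possessions that visit $s$ is $K$, and $\Lambda/K=\bar L(s)\le\bar L^*$.

*Step 4: the cycles.* Fix an edge $e_0$ leaving $s$, and let $\pi'\in\mathcal A'$. Its cycle $\Gamma$ shares a state with one of its paths. Indeed, the edge by which the observed data first enter the states of $\Gamma$ is not on $\Gamma$, so it is on a path of $\pi'$.

Take the first path that meets $\Gamma$, and the first time $a$ at which it does so. Call the state at that time $x$, and note that $x\ne s$. Cut $\Gamma$ open at the first arrival at $x$ after the departure along $e_0$. Insert the resulting closed walk into the path at time $a$.

This produces some $\pi\in\mathcal A$. In $\pi$, the inserted walk is a fresh loop at $a$ that contains all visits to $s$. It begins at the first visit to $x$ in the whole data set, so $|\Gamma|\le L^*(\pi)$.

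The pair $(\pi,a)$ determines $\pi'$. To recover it, take the possession containing $e_0$, and detach the stretch from time $a$ to the first arrival at $X_a$ after the departure along $e_0$. Different preimages of $\pi$ therefore have different times $a$ in the same possession.

Let $x_0$ be the state at the earliest of these times. The loops of all preimages are fresh loops of $\omega^{x_0}$, and they all contain the first visit to $s$. Hence $\pi$ has at most $D^*(\pi)$ preimages. The last sum in (5) is thus at most $\sum_{\pi\in\mathcal A}L^*(\pi)D^*(\pi)$. Divide by $|\mathcal A|$, apply Step 1, and maximise over $s$. ∎

### Proof of Proposition 3

For $j\ge1$, put
$$A_j=E\sum_{a:\,d(a)=j}\big(z^{|I_a|}-1\big),$$
where the sum is over new times and $|I_a|$ is the number of times in $I_a$. The function $u\mapsto z^u-1$ is increasing and superadditive, and blocks with the same value of $d$ are disjoint. So $A_1\le Ez^L-1\le1$ by (3). We show that $A_{j+1}\le\rho A_j$, where $\rho=(\sqrt z-\sqrt{z-1})^2$.

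Fix $a$. If $a$ is new and $I_a=[a,b]$, let $\omega^-=(X_1,\dots,X_a,X_{b+1},\dots,X_L)$. This deletion is a bijection from the possessions in which $a$ is new onto the pairs consisting of:

- a possession in which $a$ is new and $I_a=\{a\}$;
- a closed walk at $X_a$, possibly trivial, that avoids the past of $a$.

The probability of $\omega$ is that of $\omega^-$ times the weight of the closed walk. The closed walk visits neither the state nor the past of any earlier time. Therefore $d(a)$ is the same in $\omega$ and in $\omega^-$.

Now condition on $\omega^-$. The block is then a closed walk drawn with probability proportional to its weight. Let $\eta$ range over the excursions from $X_a$ that avoid the past of $a$, let $|\eta|$ be the number of steps, and set
$$u=\sum_\eta w(\eta),\qquad v=\sum_\eta w(\eta)z^{|\eta|},\qquad t=\frac{1-v}{1-u}.$$
Since $\|zT\|_\infty<1$, we have $u\le v<1$ and $t\in(0,1]$.

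The block consists of the excursions $\eta_1,\dots,\eta_i$ with probability $(1-u)w(\eta_1)\cdots w(\eta_i)$. Consequently,
$$E\big[z^{|I_a|}-1\mid\omega^-\big]=\frac zt-1,\qquad E\Big[\sum_{l}(z^{|\eta_l|}-1)\ \Big|\ \omega^-\Big]=\frac{v-u}{1-u}=1-t.$$
The blocks directly inside $I_a$ are disjoint, and each lies within one excursion. By superadditivity, their total contribution is at most $\sum_l(z^{|\eta_l|}-1)$. By the inequality of arithmetic and geometric means,
$$\frac{1-t}{z/t-1}=2z-1-(z-t)-\frac{z(z-1)}{z-t}\le2z-1-2\sqrt{z(z-1)}=\rho.$$
Summing over $a$ and over all $\omega^-$ with $d(a)=j$ proves that $A_{j+1}\le\rho A_j$.

If $D>r$, some new time has $d(a)=r+1$, and it contributes at least $z-1$. Hence $P(D>r)\le A_{r+1}/(z-1)\le2H\rho^r$. Finally, $\rho=\exp(-2\operatorname{arsinh}((2H)^{-1/2}))\le e^{-1/\sqrt H}$ for $H\ge2$. ∎

### Proof of Proposition 4

Fix $s\in S$. For a path that first visits $s$ at time $\tau$, let $D_s=d(\tau)-1$. This counts the blocks that start before $\tau$ and contain $\tau$. For other paths, put $\tau=\infty$.

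We use induction over a class of measures that contains both possessions and interiors of excursions. Let $s\in U\subseteq S$, let $\mu$ be a sub-probability on $U$, and let $0\le\xi(y)\le1-\sum_{y'\in U}T(y,y')$. Give each path $\eta=(X_1,\dots,X_L)$ in $U$ the mass
$$W(\eta)=\mu(X_1)\,w(\eta)\,\xi(X_L).$$
Write $W[\cdot]$ for the integral with respect to $W$. The total mass is at most $1$ and $W(L>k)\le\gamma^k$, so $W[L^2]\le2H^2$.

Let $h=W(\tau<\infty)$, $\sigma=1-2\theta$ and $\kappa=2e^4/\theta$. We claim that for every such $W$ and all $j\ge0$,
$$F_j(W):=W\Big[\binom{D_s}{j};\ \tau<\infty\Big]\le\kappa^jh^\sigma.\tag{6}$$
This is clear if $j=0$ or $h=0$. Suppose that $j\ge1$, that $h>0$, and that (6) holds for $j-1$.

*Step 1: removing the outermost loop.* The quantity $F_j$ counts paths together with $j$ chosen blocks among those counted by $D_s$. Let $a$ be the start of the outermost chosen block. Put $x=X_a$ and $U_a=U\setminus\{X_1,\dots,X_{a-1}\}$. Delete the stretch from $a$ to the first return to $x$ after $\tau$. In the remaining path, $a$ is still new and precedes any visit to $s$.

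The deleted stretch consists of excursions from $x$ in $U_a$ that miss $s$, followed by one that visits $s$. The other $j-1$ chosen blocks lie in the interior $\eta'$ of this last excursion, and they are fresh loops of $\eta'$. So there are at most $\binom{D_s(\eta')}{j-1}$ choices for them. The excursion weights define a measure on the paths $\eta'$ of the above form, with domain $U_a\setminus\{x\}$, $\mu=T(x,\cdot)$ and $\xi=T(\cdot,x)$.

Let $u_a$ and $h_a$ be the total weights of the excursions from $x$ in $U_a$ that miss $s$ and that visit $s$, respectively. Put $p_a=h_a/(1-u_a)$. The induction hypothesis and the bound $1/(1-u_a)\le H$ give
$$F_j(W)\le\kappa^{j-1}W\Big[\sum_{a<\tau}\frac{h_a^\sigma}{1-u_a}\Big]\le\kappa^{j-1}H^{2\theta}\,W\Big[\sum_{a<\tau}p_a^\sigma\Big].\tag{7}$$
Here the integrals are over the remaining path, and the sums are over its new times.

*Step 2: the tail of $Y=\sum_{a<\tau}p_a$.* By Cramer's rule, $G_U(x,x)=\det(I-T_{U\setminus\{x\}})/\det(I-T_U)$. Therefore
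$$1-p_a=\frac{1-u_a-h_a}{1-u_a}=\frac{G_{U_a\setminus\{s\}}(x,x)}{G_{U_a}(x,x)}=\frac{G_{U_a\setminus\{x\}}(s,s)}{G_{U_a}(s,s)}.$$
This exchange identity is familiar from loop-erased walks (Lawler and Limic, 2010, Chapter 9). Let $A$ be the set of states visited before $\tau$. The product over $a$ telescopes, so
$$e^{-Y}\ge\prod_{a<\tau}(1-p_a)=\frac{G_{U\setminus A}(s,s)}{G_U(s,s)}\ge\frac1H.\tag{8}$$
In particular, $Y\le\log H$.

Let $\phi(y)$ be the probability of reaching $s$ from $y$ within $U$, and let $\chi=G_U\xi$. Then $\chi$ is positive at $s$ and along every path of positive mass. Where $\chi(y)>0$, put $\psi(y)=\phi(y)\chi(s)/\chi(y)$. This is the fraction of the mass of continuations from $y$ that visit $s$. Splitting paths at the first time at which $\psi\ge u$ shows that
$$W\big(\max_{y\in A}\psi(y)\ge u\big)\le h/u\qquad\text{for }u>0.\tag{9}$$

For $y\in A$, let $\nu(y)$ be the weight of the walks in $U$ from $s$ to $y$ that meet $A$ only at their end. Splitting walks at their first visit to $A$ gives
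$$G_U(s,s)=G_{U\setminus A}(s,s)+G_U(s,s)\sum_{y\in A}\nu(y)\phi(y),\qquad \chi(s)\ge\sum_{y\in A}\nu(y)\chi(y).$$
Combined with (8), these yield
$$1-e^{-Y}\le\sum_{y\in A}\nu(y)\phi(y)=\sum_{y\in A}\frac{\nu(y)\chi(y)}{\chi(s)}\psi(y)\le\max_{y\in A}\psi(y).$$
By (9), $W(Y\ge t)\le h/(1-e^{-t})\le h+h/t$ for all $t>0$.

*Step 3: closing the induction.* Let $q=\sigma/(1-\theta)\in(0,1)$, so that $1/(1-q)\le1/\theta$. Since $Y\le\log H$ and the total mass is at most $1$,
$$W[Y^q]\le h(\log H)^q+\int_0^\infty qt^{q-1}\min\{1,h/t\}\,dt=h(\log H)^q+\frac{h^q}{1-q}\le\frac{2h^q}\theta.$$
The sum in (7) has at most $L$ terms. Two applications of Hölder's inequality give
$$W\Big[\sum_{a<\tau}p_a^\sigma\Big]\le W[L^{2\theta}Y^\sigma]\le W[L^2]^\theta\,W[Y^q]^{1-\theta}\le(2H^2)^\theta\,\frac{2h^\sigma}\theta.$$
Both $H^{2\theta}$ and $(2H^2)^\theta$ are at most $e^2$, so (7) implies (6).

*Step 4: conclusion.* Apply (6) to the law of a possession, and write $h(s)$ for the probability that it visits $s$. The binomial theorem gives
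$$E\Big[\Big(1+\frac1{2\kappa}\Big)^{D_s};\ \tau<\infty\Big]\le2h(s)^\sigma.$$
Since $\sum_sh(s)\le EL\le H$, Hölder's inequality gives $\sum_sh(s)^\sigma\le M^{2\theta}H$. If $D>r$, then $D_s\ge r$ for some visited $s$. The result now follows from Markov's inequality, a union bound and $\log(1+1/(2\kappa))\ge1/(4\kappa)\ge\theta/440$. ∎

### Proof of Theorem 5

By the strong Markov property, given $x\in V$ the path $\omega^x$ is a possession started at $x$. Likewise, given which possessions visit $x$, the quantity $\bar L(x)$ is an average of lengths of such possessions. Jensen's inequality and (3) then give $E[z^{\bar L(x)}\mid x\in V]\le2$.

Since $\sum_xP(x\in V)\le m$ and $z\ge e^{1/(3H)}$, union bounds and Propositions 3 and 4 show that, for integers $r\ge0$,
$$P(\bar L^*>r)\le2me^{-r/(3H)},\qquad P(L^*>r)\le me^{-r/H},$$
$$P(D^*>r)\le2mH\min\big\{e^{-r/\sqrt H},\ M^{2\theta}e^{-\theta r/440}\big\}.$$

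Suppose that $Z\ge0$ satisfies $P(Z>r)\le Ae^{-r/b}$ for all integers $r\ge0$, with $A\ge1$. Then $Z$ is stochastically dominated by $1+b(\log A+\mathcal E)$, where $\mathcal E$ is standard exponential. Hence $\|Z\|_{L^q}\le1+b(\log A+q)$ for $q\ge1$.

Take $p=\max\{1,\log(1/\alpha)\}$. The three tail bounds give
$$\|\bar L^*\|_{L^p}+\|L^*\|_{L^{2p}}\le CH\log\frac m\alpha,$$
$$\|D^*\|_{L^{2p}}\le C\min\Big\{\sqrt H\log\frac{mH}\alpha,\ \log M+\frac1\theta\log\frac{mH}\alpha\Big\},$$
where $1/\theta\le6\log H$. By Proposition 2 and the inequalities of Jensen and Cauchy–Schwarz,
$$\|\hat H\|_{L^p}\le\|\bar L^*\|_{L^p}+\|L^*\|_{L^{2p}}\|D^*\|_{L^{2p}}.$$
Finally, $P(\hat H>e\|\hat H\|_{L^p})\le e^{-p}\le\alpha$. The bound on the numerical error follows from Proposition 1. ∎

### Proof of Theorem 6

Since $M\ge m$, we have $r\ge32$ once $m_0$ is large. The trees use $B(2^r-1)<M$ states, because $B\le\sqrt M$ and $2^r\le\sqrt M$. Also $n\ge m/H\ge m^{3/4}\ge B$, so the initial distribution is well defined. All row sums of $T$ are at most $\gamma$.

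Put $\ell=\lceil(H\log m)/40\rceil$. Call a possession that starts at a root *deep* if it consists of three parts:

1. it moves through non-leaves until it reaches a leaf $s$;
2. it makes at least $\ell$ consecutive actions from $s$, the last of which goes to the parent;
3. it then visits only non-leaves and ends at the root.

*Step 1: the probability of a deep possession.* On non-leaves, the level is a simple random walk that is killed with probability $1/H$ at each step. Define $\beta>0$ by $\cosh\beta=1/\gamma$. Then $\beta^2/2\le1/(H-1)$, so $\beta\le2/\sqrt H$.

The first-step equations show that the walk reaches level $r$ from level $1$, before level $0$ or killing, with probability
$$\frac{\sinh\beta}{\sinh r\beta}\ge\frac{e^{-r\beta}}r\ge\frac{m^{-1/20}}r.$$
By symmetry, part 3 has at least the same probability. Since $\gamma\ge e^{-2/H}$, part 2 has probability $\gamma^{2(\ell-1)}\gamma/(1+\gamma)\ge m^{-1/10}/3$. Moreover, $r^2\le H\log^2m\le m^{1/4}\log^2m$. A possession from a root is therefore deep with probability at least $m^{-9/20}/(3\log^2m)$.

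*Step 2: the route to the leaf is rarely used.* Condition on a deep possession with leaf $s$. Let $x_1,\dots,x_r=s$ be the route in the tree from the root to $s$.

For $2\le j<r$, let $v_j$ be the unconditional probability of reaching $x_j$ from $x_{j-1}$ through non-leaves, and put $v_1=0$. From $x_{j-1}$ the ball moves to $x_j$, to the other child or to the parent. Hence
$$v_j\le\tfrac14+\tfrac14v_j+\tfrac12v_{j-1}v_j.$$
By induction, $v_j\le1/2$. The probability of returning to $x_j$ through non-leaves is thus at most $\frac12+\frac12v_j\le\frac34$.

Parts 1 and 3 are walks through non-leaves with fixed endpoints, drawn with probability proportional to their weights. Both must visit $x_j$ for every $j<r$. Splitting at the first and last such visit shows that the number of visits in each part is geometric with mean at most $4$.

Call a deep possession *good* if it visits $x_1,\dots,x_{r-1}$ at most $16(r-1)$ times in total. By Markov's inequality, a possession from a root is good with probability $q\ge m^{-9/20}/(6\log^2m)$.

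*Step 3: some tree contains a single, good possession.* Let $Z$ be the number of trees in which exactly one possession starts and that possession is good. A given tree has this property with probability $q_1=q(1-1/n)^{n-1}\ge q/e$. Two given trees both have it with probability
$$\frac{n-1}n\,q^2\Big(1-\frac2n\Big)^{n-2}\le\frac n{n-1}\,q_1^2.$$
Chebyshev's inequality gives
$$P(Z=0)\le\frac e{Bq}+\frac1{n-1}\le Cm^{-1/20}\log^2m,$$
which is at most $\alpha$ when $m_0$ is large.

*Step 4: the fitted chain on that tree.* The possession starts and ends at the root, so it crosses each tree edge equally often in both directions. Take this common count as the conductance of the edge. Add an edge of conductance $1$ from the root to the goal, and a loop of conductance $N(s)-1$ at $s$. Until it reaches the goal, the fitted chain is the random walk on this network.

The route from $s$ to the goal has $r$ edges. Let $c_j$ be the conductance of the edge from $x_j$ towards the goal. Then $c_r=1$ and $c_j\le N(x_j)$, so $\sum_jc_j\le16r$. By the Cauchy–Schwarz inequality, the effective resistance between $s$ and the goal is
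$$R=\sum_{j=1}^r\frac1{c_j}\ge\frac r{16}.$$

A network walk from $s$ reaches a given vertex before returning to $s$ with probability $1/(c(s)R)$. Here $c(s)$ is the total conductance at $s$ and $R$ is the effective resistance between the two vertices (Levin and Peres, 2017, Proposition 9.5). In our network $c(s)=N(s)\ge\ell$, so this escape probability is at most $16/(\ell r)\le1/2$.

The expected number of visits to $s$ is therefore at least $\ell r/16$, which gives $\hat H\ge\ell r/16$. Every possession ends in a goal, so $\widehat{xT}=\mathbf 1$ on $V$. A fitted possession that returns to $s$ at least $k$ times has more than $k$ actions. Hence
$$\widehat{xT}(s)-\widehat{xT}^{(k)}(s)=(\hat T^k\mathbf 1)(s)\ge\Big(1-\frac{16}{\ell r}\Big)^k\ge\exp\Big(-\frac{32k}{\ell r}\Big).$$
Since $\ell r\ge\Psi/3200$, both claims follow. ∎

## References

Aïdékon, E. and de Raphélis, L. (2017). Scaling limit of the recurrent biased random walk on a Galton–Watson tree. *Probability Theory and Related Fields*, 169. arXiv:1509.07383.

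van Arem, K., Söhl, J., Bruinsma, M. and Jongbloed, G. (2026). Model quality in football: Quantifying the quality of an Expected Threat model. arXiv:2604.21087.

Bouzebda, S. and Trevezas, S. (2026). Transition counts, stationary responses and the bootstrap for countable Markov chains. arXiv:2612.42987.

Grünewälder, S. and Obermayer, K. (2011). The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*, 83. arXiv:0908.3458.

Lawler, G. F. and Limic, V. (2010). *Random Walk: A Modern Introduction*. Cambridge University Press.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, second edition. American Mathematical Society.

Mou, W. and Qian, J. (2026). Temporal difference learning adapts to incomplete coverage: an oracle inequality over subgraphs. arXiv:2411.09731, revised version.

Rudd, S. (2011). A framework for tactical analysis and individual offensive production assessment in soccer using Markov chains. New England Symposium on Statistics in Sports.

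Singh, K. (2018). Introducing Expected Threat (xT). Blog post.

Whittle, P. (1955). Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society, Series B*, 17.
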